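# Accumulation Points of the Regularized Outer Approximation Method for Monotone Semi-Infinite Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized outer approximation method of Kono and Fukushima allows tolerances proportional to the regularization parameter. Under monotonicity, solvability and Slater's condition, its accumulation points are known to be solutions. We ask which solutions they are and whether the iterates converge. We confine the accumulation points to an explicit compact convex set. This set is exact when the mapping is affine, there are at least two variables, and the feasible set is compact with all its supporting half-spaces among the constraints. We then study the implementation that solves subproblems exactly, keeps all constraints and adds a most violated one. Consider a smooth linear semi-infinite program on an interval, under nondegeneracy conditions that make its solution nonunique. Let the tolerance be a small multiple of the regularization parameter, and let the ratio of successive parameters lie in $[\gamma,1]$ with $\gamma>1/4$. Then the iterates converge if and only if every active index is generated exactly after finitely many steps. The constant $1/4$ is sharp.

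**Key words:** *semi-infinite variational inequality problem, outer approximation method, Tikhonov regularization, solution selection, doubling map*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34*

## 1 Introduction

Given a closed convex set $S\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem $\mathrm{VI}(S,F)$ asks for a point $x\in S$ such that $\langle F(x),y-x\rangle\ge0$ for all $y\in S$; see [7]. The problem is called semi-infinite when

$$S=\{x\mid h(x)\le0\},\qquad h(x)=\max_{t\in T}g(x,t),$$

where $T\subset\mathbb R^m$ is nonempty and compact, and $g$ is continuous and convex in $x$. If $F$ is constant and $g$ is affine in $x$, it is a linear semi-infinite program.

Outer approximation methods replace $T$ by finite sets, which they enlarge with violated indices [3]. Burachik, Lopes and Svaiter [6] combined this idea with Tikhonov regularization, and Okuno, Hayashi and Fukushima [11] developed a regularized exchange method for semi-infinite programs. Kono and Fukushima [9] gave an implementable method for merely monotone $F$. Its $k$th iteration adds $\varepsilon_k(x-w)$ to $F$, where $w$ is a Slater point. It accepts a constraint violation $\sigma_k$ and a value $\delta_k$ of the regularized gap function [8]. They proved that the iterates are bounded, and that their accumulation points are solutions, whenever

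$$\sigma_k=O(\varepsilon_k),\qquad \delta_k=O(\varepsilon_k).\tag{1.1}$$

Condition (1.1) lies just outside the classical theory of regularization [1, 5, 10]. That theory takes perturbations of size $o(\varepsilon_k)$ and obtains convergence to the solution $x^*$ nearest to $w$. Recent Tikhonov methods for constrained monotone problems [13, 17] are also tuned to reach the least-norm solution. Recent complexity results for semi-infinite problems concern strongly convex objectives [12] or gap and feasibility measures [18]. To our knowledge, the following question has not been considered. *When the tolerances are proportional to $\varepsilon_k$, which solutions does the method select, and does it converge?*

We give three answers.

1. All accumulation points lie in an explicit compact convex set $\Omega$ of solutions (Theorem 3.1). Suppose that $n\ge2$, $F$ is affine, $S$ is compact, and every supporting half-space of $S$ is a constraint. Then the possible sets of accumulation points are exactly the nonempty closed subsets of $\Omega$ (Theorem 3.4).

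2. Let the constraints be smooth and linear in $x$. Suppose that the subproblems are solved exactly, all indices are kept, a most violated index is added, and $\varepsilon_k/\varepsilon_{k-1}$ is bounded away from zero. Under nondegeneracy and a curvature condition along a direction orthogonal to the values of $F$, the iterates converge to $x^*$ only if all its active indices are generated exactly (Theorem 4.5).

3. For the same implementation on nondegenerate linear programs with $T=[0,1]$ and small $\sigma_k/\varepsilon_k$, we compute the displacement from $x^*$ (Theorem 5.3). If $\varepsilon_k/\varepsilon_{k-1}\ge\gamma>1/4$, the iterates have no limit at all unless every active index is generated exactly (Theorem 5.4).

In an example with three variables, the iterates follow the binary digits of the active index. The example shows that $1/4$ is sharp, and it oscillates between two solutions under the schedule used in [9].

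Some ingredients are known. Dividing by $\varepsilon_k$ and passing to the limit is the usual selection argument for viscosity methods [2]. The quadratic size of the discretization error is studied by Still [16]. Cutting planes are known to bisect the index interval for constraints quadratic in $t$; see, e.g., [14]. Bolte and Pauwels [4] showed, by a different mechanism, that several other convex optimization methods can fail to converge.

Section 2 recalls the algorithm. Sections 3, 4 and 5 prove the three results above, Section 6 presents the example, and Section 7 concludes.

## 2 Preliminaries

The following assumption of [9] is in force throughout.

**Assumption 2.1.** The mapping $F$ is continuously differentiable and monotone on $\mathbb R^n$, the solution set $X^*$ of $\mathrm{VI}(S,F)$ is nonempty, and $h(w)<0$.

The set $X^*$ is closed and convex. By Minty's lemma, $y\in S$ belongs to $X^*$ if and only if $\langle F(x),x-y\rangle\ge0$ for all $x\in S$. The projection $x^*$ of $w$ onto $X^*$ satisfies

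$$\langle x-w,x-x^*\rangle\ge\|x-x^*\|^2\quad\text{for all }x\in X^*.\tag{2.1}$$

Write $F^k(x)=F(x)+\varepsilon_k(x-w)$ and $S(T')=\{x\mid g(x,t)\le0\text{ for all }t\in T'\}$. We study Algorithm 2 of [9] without its stopping test.

**Algorithm 1.**

**Step 0.** Choose sequences $\varepsilon_k>0$, $\sigma_k>0$ and $\delta_k\ge0$ tending to zero. Set $k:=1$.

**Step 1.** Choose a nonempty finite set $T^{k,1}\subseteq T$ and set $r:=1$.

**Step 2.** Find $x^{k,r}\in S(T^{k,r})$ such that

$$\langle F^k(x^{k,r}),x^{k,r}-y\rangle-\frac{\varepsilon_k}{2}\|x^{k,r}-y\|^2\le\delta_k\quad\text{for all }y\in S(T^{k,r}).\tag{2.2}$$

**Step 3.** If $h(x^{k,r})>\sigma_k$, choose $t^{k,r}$ with $g(x^{k,r},t^{k,r})>\sigma_k$, set $T^{k,r+1}:=T^{k,r}\cup\{t^{k,r}\}$, increase $r$ and go to Step 2. Otherwise set $x^k:=x^{k,r}$ and $T^k:=T^{k,r}$, increase $k$ and go to Step 1.

When $\delta_k=0$, Step 2 solves $\mathrm{VI}(S(T^{k,r}),F^k)$ exactly. The next result is stated in [9] for positive $\delta_k$. It covers $\delta_k=0$, because an exact solution passes every positive tolerance.

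**Proposition 2.2** ([9, Proposition 4.2 and Theorem 4.3])**.** *Each major iteration $k$ ends after finitely many inner iterations. Under (1.1), the sequence $\{x^k\}$ is bounded and its accumulation points belong to $X^*$.*

For $y\in X^*$, let $\Lambda(y)$ be the least exact penalty parameter at $y$, that is, the least $\Lambda\ge0$ such that

$$\langle F(y),y-z\rangle\le\Lambda\max\{h(z),0\}\quad\text{for all }z\in\mathbb R^n.\tag{2.3}$$

It is finite. Indeed, for $z\notin S$ the point $z+s(w-z)$ with $s=h(z)/(h(z)-h(w))$ is feasible. Testing the variational inequality at this point gives (2.3) with $\Lambda=\langle F(y),w-y\rangle/|h(w)|$.

## 3 The Set of Accumulation Points

In this section we assume that $\sigma_k/\varepsilon_k\to\lambda$ and $\delta_k/\varepsilon_k\to\xi$, with $\lambda,\xi\in[0,\infty)$. For $R\ge0$, put

$$\psi(R)=\inf_{0<s\le1}\Big(\frac\xi s+\frac{sR^2}{2}\Big)=\begin{cases}\xi+R^2/2,&R\le\sqrt{2\xi},\\ \sqrt{2\xi}\,R,&R\ge\sqrt{2\xi}.\end{cases}$$

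Define

$$\phi_y(x)=\langle x-w,x-y\rangle-\psi(\|x-y\|)-\lambda\Lambda(y),$$

$$\Omega=\{x\in X^*\mid\phi_y(x)\le0\text{ for all }y\in X^*\}.$$

For $\xi=0$, the defining inequalities are simply $\langle x-w,x-y\rangle\le\lambda\Lambda(y)$. Each $\phi_y$ is a supremum over $s$ of quadratics with Hessian $(2-s)I$, so it is strongly convex with modulus $1$.

**Theorem 3.1.** *The set $\Omega$ is compact and convex. It contains $x^*$ and every accumulation point of $\{x^k\}$. Moreover,*

$$\|x-x^*\|\le\sqrt{\xi/2}+\sqrt{\xi/2+\lambda\Lambda(x^*)}\quad\text{for all }x\in\Omega.\tag{3.1}$$

*Proof.* Let $y\in X^*$ and $s\in(0,1]$. Monotonicity and (2.3) give

$$\langle F(x^k),x^k-y\rangle\ge\langle F(y),x^k-y\rangle\ge-\Lambda(y)\sigma_k.$$

Apply (2.2) at the point $x^k+s(y-x^k)\in S(T^k)$ and divide by $s\varepsilon_k$. This yields

$$\langle x^k-w,x^k-y\rangle\le\Lambda(y)\frac{\sigma_k}{\varepsilon_k}+\frac{\delta_k}{s\varepsilon_k}+\frac s2\|x^k-y\|^2.$$

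Passing to the limit and then taking the infimum over $s$ shows that every accumulation point lies in $\Omega$.

The set $\Omega$ is closed and convex, and it contains $x^*$ because $\langle x^*-w,x^*-y\rangle\le0$ for $y\in X^*$. For $x\in\Omega$ and $R=\|x-x^*\|$, inequality (2.1) gives $R^2\le\lambda\Lambda(x^*)+\psi(R)$. Hence either $R\le\sqrt{2\xi}$ or $R^2\le\lambda\Lambda(x^*)+\sqrt{2\xi}\,R$. Both cases imply (3.1). □

For $\lambda=\xi=0$ we recover the classical convergence to $x^*$. We next show that $\Omega$ cannot be replaced by a smaller set under the following assumption.

**Assumption 3.2.** We have $n\ge2$ and $F(x)=Ax+c$. The set $S$ is compact, and each of its supporting half-spaces equals $\{x\mid g(x,t)\le0\}$ for some $t\in T$.

The last condition holds when $S$ is described by its support function. It also holds automatically when $g$ is affine in $x$ and the boundary of $S$ is smooth, since some constraint is active at each boundary point.

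Let $Z_k$ be the set of points that major iteration $k$ can return. Since $T^{k,1}$ may be chosen freely, $Z_k$ does not depend on earlier iterations. For $e\in\mathbb R^n$, define

$$\Phi_k(x,e;y)=\langle F(x),x-y\rangle+\varepsilon_k\Big(\langle x-w-e,x-y\rangle+\frac12\|e\|^2\Big)-\delta_k.$$

**Lemma 3.3.** *Let Assumption 3.2 hold. If $h(x)\le\sigma_k$, $\varepsilon_k\|e\|^2\le2\delta_k$, and $\Phi_k(x,e;y)\le0$ for all $y\in S$, then $x\in Z_k$.*

*Proof.* Put $v=\varepsilon_ke-F^k(x)$ and $\omega=\delta_k-\varepsilon_k\|e\|^2/2\ge0$. Let $\chi(u)=\max_{y\in S}\langle u,y-x\rangle$. The hypothesis says that $\chi(v)\le\omega$. For $u\ne0$, the supporting half-space $H(u)=\{y\mid\langle u,y-x\rangle\le\chi(u)\}$ contains $x$ if and only if $\chi(u)\ge0$.

We select one or two such half-spaces that contain $x$ and together imply $\langle v,y-x\rangle\le\omega$. Take $u\ne0$ orthogonal to $x-w$. Since $w$ is an interior point of $S$, we have $\chi(\pm u)>0$.

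- If $v=0$, select $H(u)$.
- If $v\ne0$ and $\chi(v)\ge0$, select $H(v)$.
- If $\chi(v)<0$, the line $v+\mathbb Ru$ misses the origin, and $\chi$ tends to $+\infty$ at both of its ends. Thus $v$ lies between two nonzero vectors $v_1,v_2$ with $\chi(v_1)=\chi(v_2)=0$. Select $H(v_1)$ and $H(v_2)$.

Let $T^{k,1}$ consist of the corresponding indices. For $y\in S(T^{k,1})$,

$$\langle F^k(x),x-y\rangle-\frac{\varepsilon_k}2\|x-y\|^2\le\langle v,y-x\rangle+\frac{\varepsilon_k}2\|e\|^2\le\delta_k.$$

So $x$ is admissible in Step 2, and Step 3 accepts it. □

**Theorem 3.4.** *Let Assumption 3.2 hold. A set is the set of accumulation points of some run of Algorithm 1 with the given parameters if and only if it is a nonempty closed subset of $\Omega$.*

*Proof.* Necessity follows from Theorem 3.1 and boundedness of the iterates. For sufficiency, it is enough to prove that $\operatorname{dist}(\bar x,Z_k)\to0$ for all $\bar x$ in a dense subset of $\Omega$. The convergence is then uniform on $\Omega$, so a run can follow any sequence in $\Omega$ with error tending to zero.

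If $\Omega=\{x^*\}$, Theorem 3.1 already gives the result. Otherwise, the points lying strictly between $x^*$ and another point of $\Omega$ are dense in $\Omega$. By strong convexity, for each such point $\bar x$ there is $\eta>0$ with

$$\phi_y(\bar x)\le-\eta\quad\text{for all }y\in X^*.\tag{3.2}$$

Fix $\rho>0$ and consider the nonempty compact convex set

$$B_k=\{(x,e)\mid\|x-\bar x\|\le\rho,\ h(x)\le\sigma_k,\ \varepsilon_k\|e\|^2\le2\delta_k\}.$$

By Lemma 3.3, it suffices to show that $\min_{B_k}\max_{y\in S}\Phi_k\le0$ for all large $k$. Suppose that this fails along a subsequence. The function $\Phi_k$ is convex in $(x,e)$ and affine in $y$. The minimax theorem [15] therefore provides $y^k\in S$ such that

$$\Phi_k(x,e;y^k)>0\quad\text{for all }(x,e)\in B_k.\tag{3.3}$$

We may assume that $y^k\to y\in S$.

We first show that $y\in X^*$. Taking $e=0$ and passing to the limit in (3.3) shows that the convex function $x\mapsto\langle F(x),x-y\rangle$ is nonnegative on $S$ near $\bar x$. It is nonpositive at the solution $\bar x$. Hence it is nonnegative on all of $S$, and Minty's lemma gives $y\in X^*$. Two solutions satisfy $\langle A(\bar x-y),\bar x-y\rangle=0$, so $(A+A^\top)(\bar x-y)=0$ and

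$$F(\bar x)+A^\top(\bar x-y)=F(y).\tag{3.4}$$

Next we choose a vector $d$ such that, for all large $k$,

$$h(\bar x+\varepsilon_kd)\le\sigma_k,\qquad\langle F(y),d\rangle\le-\lambda\Lambda(y)+\eta/2.$$

If $\lambda\Lambda(y)=0$, take $d=0$. Otherwise take $d=\lambda'(z-\bar x)/h(z)$, where $\lambda'<\lambda$ is close to $\lambda$, and $z\notin S$ makes $\langle F(y),y-z\rangle/h(z)$ close to $\Lambda(y)$. The first inequality follows from convexity of $h$, and the second from $\langle F(y),\bar x-y\rangle\ge0$.

Finally, let $R=\|\bar x-y\|$ and $e^k=\min\{1,\sqrt{2\delta_k/\varepsilon_k}/R\}(\bar x-y)$, with $e^k=0$ if $R=0$. Then

$$\tfrac12\|e^k\|^2-\langle e^k,\bar x-y\rangle-\delta_k/\varepsilon_k\to-\psi(R).$$

Using $\langle F(\bar x),\bar x-y^k\rangle\le0$, then (3.4), and then (3.2), we obtain

$$\limsup_k\frac{\Phi_k(\bar x+\varepsilon_kd,e^k;y^k)}{\varepsilon_k}\le\langle F(y),d\rangle+\langle\bar x-w,\bar x-y\rangle-\psi(R)\le-\frac\eta2.$$

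This contradicts (3.3). □

## 4 The Method with Most Violated Constraints

Theorem 3.4 uses the freedom left in Steps 1 and 2. We now remove that freedom.

**Assumption 4.1.**

(i) $g(x,t)=\langle a(t),x\rangle-b(t)$, where $a$ and $b$ are twice continuously differentiable near $T$.

(ii) $\delta_k=0$, $T^{k,1}=T^{k-1}$ for $k\ge2$, and $t^{k,r}$ maximizes $g(x^{k,r},\cdot)$ over $T$.

(iii) $\sigma_k=\lambda\varepsilon_k$ and $\gamma\le\varepsilon_k/\varepsilon_{k-1}\le1$, with constants $\lambda,\gamma>0$.

(iv) The zeros of $g(x^*,\cdot)$ are interior points $t_1,\dots,t_q$ of $T$, with $q\ge1$. The vectors $a(t_j)$ are linearly independent, and $-F(x^*)=\sum_j\nu_ja(t_j)$ with all $\nu_j>0$.

Items (i)–(iii) describe the implementation in [9, Section 5], with its approximate subproblem solutions and grid search replaced by exact computations. There $\lambda=1/30$ and $\gamma=1/2$. Assumption 4.1 holds throughout this section and the next. We call an index *generated* if it belongs to some $T^k$.

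Each inner iterate $z=x^{k,r}$ has a Lagrange multiplier $\mu$. We regard it as a nonnegative measure on $T^{k,r}$, supported on zeros of $g(z,\cdot)$. It satisfies

$$F^k(z)+\int a\,d\mu=0,\qquad\langle F^k(z),y-z\rangle=-\int g(y,t)\,d\mu(t)\quad(y\in\mathbb R^n).\tag{4.1}$$

Item (iv) gives

$$\langle F(x^*),x^*-z\rangle=\sum_j\nu_jg(z,t_j)\quad(z\in\mathbb R^n).\tag{4.2}$$

**Lemma 4.2.** *The set of all inner iterates $x^{k,r}$ is bounded.*

*Proof.* Let $k\ge2$, $z=x^{k,r}$ and $\hat x=x^{k-1}$. The points $\hat x$ are bounded. Moving $\hat x$ toward $w$ gives $y\in S$ with $\|y-\hat x\|=O(\varepsilon_k)$, and hence $\|F(y)-F(\hat x)\|=O(\varepsilon_k)$. Since $z\in S(T^{k-1})$, we have $\langle F^{k-1}(\hat x),z-\hat x\rangle\ge0$. Therefore

$$\langle F(y),z-y\rangle\ge-C\varepsilon_k(1+\|z\|),$$

with $C$ independent of $k$ and $r$. On the other hand, $\langle F^k(z),y-z\rangle\ge0$ and monotonicity give $\varepsilon_k\langle z-w,z-y\rangle\le-\langle F(y),z-y\rangle$. Thus $\langle z-w,z-y\rangle\le C(1+\|z\|)$, which bounds $z$. □

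A most violated index cannot be close to an earlier index. This limits how fast the indices can approach a point without reaching it.

**Lemma 4.3.** *If $t^*$ is an interior point of $T$ and $\operatorname{dist}(t^*,T^k)^2=o(\varepsilon_k)$, then $t^*$ is generated.*

*Proof.* Suppose not. Then $D_k=\operatorname{dist}(t^*,T^k)$ is positive and tends to zero, so $D_k<D_{k-1}$ for infinitely many $k$. For a large such $k$, let $t\in T^k$ and $t'\in T^{k-1}$ be nearest to $t^*$.

The index $t$ was added at some $z=x^{k,r}$, and it is an interior maximizer of $g(z,\cdot)$. Hence $\nabla_tg(z,t)=0$, while $g(z,t')\le0$. By Lemma 4.2 and Taylor's formula, there is a constant $C$ such that

$$\lambda\gamma\varepsilon_{k-1}\le\sigma_k<g(z,t)-g(z,t')\le C\|t-t'\|^2\le4CD_{k-1}^2.$$

This contradicts the hypothesis. □

**Proposition 4.4.** *If $t_1,\dots,t_q$ are all generated, then $x^k\to x^*$.*

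*Proof.* For large $k$, (4.2) gives $\langle F(x^*),x^k-x^*\rangle\ge0$. Together with monotonicity and $\langle F^k(x^k),x^*-x^k\rangle\ge0$, this yields $\langle x^k-w,x^k-x^*\rangle\le0$. By (2.1), the only accumulation point is $x^*$. □

The converse holds when the curvature of the constraints in $t$ varies along the solution set.

**Theorem 4.5.** *Suppose that there is a vector $d$ such that $x^*\pm d\in X^*$, $\langle F(x),d\rangle=0$ for all $x$, and the Hessian of $t\mapsto\langle a(t),d\rangle$ is negative definite at every $t_j$. Then $x^k\to x^*$ if and only if $t_1,\dots,t_q$ are all generated.*

*Proof.* Sufficiency is Proposition 4.4. Suppose that $x^k\to x^*$, and let $\mu_k$ be a multiplier of $x^k$. Its total mass is bounded, by (4.1) with $y=w$, and its support approaches $\{t_1,\dots,t_q\}$. By linear independence, its mass near $t_j$ tends to $\nu_j$.

Feasibility of $x^*\pm d$ means that $|\langle a(t),d\rangle|\le-g(x^*,t)$. Thus $\langle a(t),d\rangle$ and its gradient vanish at each $t_j$. Consequently, $-\langle a(t),d\rangle\ge\kappa\|t-t_j\|^2$ near $t_j$, for some $\kappa>0$. Multiplying the first equation of (4.1) by $d$ gives, for large $k$,

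$$\varepsilon_k\langle x^k-w,d\rangle=-\int\langle a(t),d\rangle\,d\mu_k\ge\frac\kappa2\sum_j\nu_j\operatorname{dist}(t_j,T^k)^2.$$

Since $x^*\pm d\in X^*$, we have $\langle x^*-w,d\rangle=0$. The left side is therefore $o(\varepsilon_k)$, and Lemma 4.3 applies to every $t_j$. □

## 5 Linear Programs on an Interval

Theorem 4.5 leaves open the possibility of convergence to another solution. We examine it under the following additional assumption.

**Assumption 5.1.** $F\equiv c$ and $T=[0,1]$. We have $\partial_{tt}g(x^*,t_j)<0$ for all $j$, and the $3q$ vectors $a(t_j)$, $a'(t_j)$, $a''(t_j)$ are linearly independent.

For $a(t)=(1,t,\dots,t^{n-1})^\top$, the independence holds whenever $n\ge3q$.

Choose disjoint open intervals $U_j\ni t_j$ and constants $\kappa,\rho>0$ such that, whenever $\|z-x^*\|\le\rho$,

$$g(z,t)<0\ \text{ outside }\textstyle\bigcup_jU_j,\qquad\partial_{tt}g(z,t)\le-\kappa\ \text{ on }\textstyle\bigcup_jU_j.\tag{5.1}$$

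Let $L$ be the orthogonal complement of the vectors $a(t_j)$ and $a'(t_j)$, and let $P_L$ be the projection onto $L$. By (4.2), for every solution $y$ the function $g(y,\cdot)$ has a double zero at each $t_j$. Thus $X^*\subseteq x^*+L$. Conversely, by (5.1), every point of $x^*+L$ within distance $\rho$ of $x^*$ is a solution whose only active indices are the $t_j$. In particular, $P_L(x^*-w)=0$.

The vectors

$$p_j=-P_La''(t_j)$$

are linearly independent. The vector $p_j$ is the gradient, along the solution set, of the curvature $-\partial_{tt}g(x,t_j)$.

For a multiplier $\mu$, let $N_j$, $E_j$ and $M_j$ be the integrals over $U_j$ of $1$, $t-t_j$ and $(t-t_j)^2$, respectively.

**Lemma 5.2.** *Let $z=x^{k,r}$ satisfy $\|z-x^*\|\le\rho$ and $\langle c,x^*-z\rangle\le K\varepsilon_k$. Then its multiplier has at most two atoms in $U_j$, and two such atoms are consecutive points of $T^{k,r}$. Moreover,*

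$$|N_j-\nu_j|+|E_j|+M_j=O(\varepsilon_k),$$

*with a constant depending only on $K$, $w$ and the problem.*

*Proof.* The first assertion follows from strict concavity of $g(z,\cdot)$ on $U_j$. By (4.1) with $y=x^*$ and (5.1),

$$\frac\kappa2\sum_jM_j\le\langle c+\varepsilon_k(z-w),x^*-z\rangle\le O(\varepsilon_k).$$

Expanding $a$ about each $t_j$ in (4.1) gives

$$\varepsilon_k(z-w)+\sum_j\Big((N_j-\nu_j)a(t_j)+E_ja'(t_j)+\frac{M_j}2a''(t_j)\Big)=O\Big(\sum_jM_j\Big).\tag{5.2}$$

Linear independence gives the remaining estimates. □

Put $\bar\nu=\sum_j\nu_j$. By (4.2), $\Lambda(x^*)\le\bar\nu$, so Theorem 3.1 yields

$$\limsup_k\|x^k-x^*\|\le\sqrt{\lambda\bar\nu}.\tag{5.3}$$

Write $N_{jk},E_{jk},M_{jk}$ for the moments of a multiplier of $x^k$.

**Theorem 5.3.** *If $\lambda\bar\nu<\rho^2$, then*

$$x^k=x^*+\sum_{j=1}^q\frac{M_{jk}}{2\varepsilon_k}\,p_j+o(1).$$

*Proof.* By (5.3) and (4.2), Lemma 5.2 applies to $x^k$ for large $k$, with $K=\lambda\bar\nu$. Every accumulation point is a solution whose only active indices are the $t_j$. Hence the atoms in $U_j$ tend to $t_j$, and the Taylor remainder in (5.2) is $o(\varepsilon_k)$. Apply $P_L$ to (5.2) and divide by $\varepsilon_k$. The result follows because $P_L(x^*-w)=0$ and $\operatorname{dist}(x^k,x^*+L)\to0$. □

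Thus discretization pushes the iterates toward solutions at which the constraints are more curved in $t$. The size of the push is set by the spread of the multiplier around each active index. We now show that this push does not settle.

**Theorem 5.4.** *There is $\lambda_0>0$, depending only on the problem and on $w$, with the following property. If $0<\lambda\le\lambda_0$ and $\gamma>1/4$, then $\{x^k\}$ converges if and only if $t_1,\dots,t_q$ are all generated.*

*Proof.* Sufficiency is Proposition 4.4. Let $\lambda\bar\nu<\rho^2$. Suppose that $\{x^k\}$ converges and that the set $J$ of those $j$ for which $t_j$ is not generated is nonempty. We derive a contradiction in four steps.

*Step 1: the indices bracket $t_j$.* By Theorem 5.3 and the independence of the $p_j$, each $M_{jk}/\varepsilon_k$ has a limit $\theta_j$. Since $M_{jk}\ge N_{jk}\operatorname{dist}(t_j,T^k)^2$, Lemma 4.3 gives $\theta_j>0$ for $j\in J$.

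Fix $j\in J$. By Lemma 5.2, the normalized multiplier of $x^k$ on $U_j$ has mean $\bar t=t_j+O(\varepsilon_k)$ and variance $(1+o(1))\theta_j\varepsilon_k/\nu_j$. It therefore has two atoms $\alpha<\beta$, and its variance equals $(\bar t-\alpha)(\beta-\bar t)$. By (5.1),

$$\kappa(\beta-\alpha)^2/8\le h(x^k)\le\lambda\varepsilon_k.$$

Hence both $\bar t-\alpha$ and $\beta-\bar t$ are of exact order $\sqrt{\varepsilon_k}$. It follows that, for large $k$, the points $\alpha$ and $\beta$ are the neighbors of $t_j$ in $T^k$, and both lie at a distance of exact order $\sqrt{\varepsilon_k}$ from $t_j$. The product $V_{jk}=(t_j-\alpha)(\beta-t_j)$ satisfies

$$V_{jk}=(1+o(1))\frac{\theta_j\varepsilon_k}{\nu_j},\qquad V_{jk}\le\frac{2\lambda\varepsilon_k}{\kappa}.\tag{5.4}$$

*Step 2: the inner iterates stay near $x^*$.* Let $k$ be large and $z\in S(T^{k-1})$. For $j\notin J$ we have $g(z,t_j)\le0$. For $j\in J$, linear interpolation between the neighbors of $t_j$ gives

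$$g(z,t_j)\le\tfrac12V_{j,k-1}\max_t|\partial_{tt}g(z,t)|.$$

By (4.2), (5.4) and $\varepsilon_{k-1}\le4\varepsilon_k$,

$$\langle c,x^*-z\rangle\le C\lambda\varepsilon_k(1+\|z-x^*\|),\tag{5.5}$$

where $C$ depends only on the problem and on $w$.

Now take $z=x^{k,r}$, $\hat x=x^{k-1}$ and $s=\varepsilon_k/\varepsilon_{k-1}\in(0,1]$. Adding $s\langle F^{k-1}(\hat x),z-\hat x\rangle\ge0$ and $\langle F^k(z),x^*-z\rangle\ge0$ gives

$$\varepsilon_k\big(\langle z-\hat x,z-x^*\rangle+\langle\hat x-w,\hat x-x^*\rangle\big)\le(1-s)\langle c,x^*-z\rangle+s\langle c,x^*-\hat x\rangle.$$

Apply (5.5) to both $z$ and $\hat x$. By (2.1), $\liminf_k\langle\hat x-w,\hat x-x^*\rangle\ge0$. Together with (5.3), this shows that $R=\|z-x^*\|$ satisfies

$$R^2\le\big(\sqrt{\lambda\bar\nu}+C\lambda+o(1)\big)R+C\lambda(1+\rho)+o(1).$$

Choose $\lambda_0<\rho^2/\bar\nu$ so small that this forces $R\le\rho$ for large $k$ whenever $\lambda\le\lambda_0$. Then Lemma 5.2 applies uniformly to all inner iterates with large $k$.

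*Step 3: the brackets are bisected.* Fix $j\in J$. Let $\alpha<t_j<\beta$ be the neighbors of $t_j$ in $T^{k,r}$. Since $T^{k-1}\subseteq T^{k,r}\subseteq T^k$, both lie at a distance of exact order $\sqrt{\varepsilon_k}$ from $t_j$. The normalized multiplier of $z=x^{k,r}$ on $U_j$ has mean $t_j+O(\varepsilon_k)$, which lies in $(\alpha,\beta)$. By Lemma 5.2 its atoms must be $\alpha$ and $\beta$, so $g(z,\alpha)=g(z,\beta)=0$.

On $[\alpha,\beta]$, the function $\partial_{tt}g(z,\cdot)$ is constant up to a factor $1+o(1)$. If $t^{k,r}$ falls in $(\alpha,\beta)$, it is a critical point of $g(z,\cdot)$. Taylor's formula about that point then gives

$$t^{k,r}=\frac{\alpha+\beta}2+o(\beta-\alpha).$$

*Step 4: bisection is incompatible with (5.4).* List the successive brackets of $t_j$ as $[\alpha_i,\beta_i]$. There are infinitely many. Put

$$W_i=(t_j-\alpha_i)(\beta_i-t_j),\qquad u_i=\frac{\min\{t_j-\alpha_i,\ \beta_i-t_j\}}{\beta_i-\alpha_i}\in(0,\tfrac12].$$

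By Step 3, the $u_i$ are bounded away from zero, and

$$\frac{W_{i+1}}{W_i}=\frac{1/2-u_i}{1-u_i}+o(1),\qquad u_{i+1}=\min\{2u_i,\,1-2u_i\}+o(1).\tag{5.6}$$

The sequence $W_i$ is decreasing. By (5.4), an entire major iteration multiplies it by at least $\gamma-o(1)$. Hence $\liminf_iW_{i+1}/W_i\ge\gamma>1/4$.

The function $(1/2-u)/(1-u)$ is decreasing and equals $1/4$ at $u=1/3$. Therefore $\bar u=\limsup_iu_i$ lies in $(0,1/3)$. But the second relation in (5.6) then gives

$$\bar u\ge\min\{2\bar u,\,1-2\bar u\}>\bar u,$$

a contradiction. □

## 6 An Example

Let $n=3$, $T=[0,1]$ and $\tau\in(0,1)$, and take

$$F(x)=(1,0,0)^\top,\qquad g(x,t)=-x_1-x_2(t-\tau)-x_3(t-\tau)^2,\qquad w=(1,0,1)^\top.$$

Then $X^*=\{(0,0,y)^\top\mid y\ge0\}$, $x^*=(0,0,1)^\top$ and $\Lambda\equiv1$. Assumptions 4.1(i), 4.1(iv) and 5.1 hold, with the single active index $\tau$. For $\xi=0$,

$$\Omega=\{(0,0,y)^\top\mid y\ge1,\ y(y-1)\le\lambda\}.$$

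**Proposition 6.1.** *Run Algorithm 1 under Assumption 4.1(ii), (iii), with $T^{1,1}=\{0,1\}$.*

(i) *Let $\tau=1/3$, $\lambda=1/30$ and $\varepsilon_k=30\cdot2^{-k-8}$. The accumulation points are exactly $(0,0,136/135)^\top$ and $(0,0,137/135)^\top$.*

(ii) *Let $\tau=1/3$, $\varepsilon_k=4^{-k-1}$, and $\lambda=4^{-i}$ for any integer $i\ge1$. Then $\tau$ is not generated, but $x^k\to(0,0,1+2\lambda/9)^\top$.*

(iii) *For almost every $\tau$ and every $\lambda>0$, the following holds. If $\varepsilon_k/\varepsilon_{k-1}\to1$ and $\varepsilon_1$ is small enough, depending on $\tau$ and $\lambda$, then the set of accumulation points is all of $\Omega$.*

Part (i) uses the values of $\varepsilon_k$ and $\sigma_k$ from [9, Section 5], starting at the ninth term. Part (ii) shows that Theorem 5.4 fails for $\gamma=1/4$. Part (iii) shows that the implementation of Section 4 can attain the whole set of Theorem 3.1.

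*Proof.* Suppose that the neighbors $\alpha<\tau<\beta$ of $\tau$ in the current index set bound a dyadic interval of length $\Delta=2^{-l}$. We call $l$ the level. Let $u_l=(\tau-\alpha)/\Delta$, which is the fractional part of $2^l\tau$. With $\varepsilon=\varepsilon_k$, put

$$V=u_l(1-u_l)\Delta^2,\qquad s=(1-2u_l)\Delta,\qquad\zeta=\Delta^2/\varepsilon.$$

We claim that, if

$$\varepsilon\le\tfrac14\underline u,\qquad\text{where }\underline u=\min\{u_l,1-u_l\},\tag{6.1}$$

then the subproblem has the solution

$$z=y\,(-V,-s,1)^\top,\qquad y=\frac{1-V+u_l(1-u_l)\zeta}{1+s^2+V^2}.\tag{6.2}$$

Indeed, $g(z,t)=y(t-\alpha)(\beta-t)$ and $y>0$, so $z$ is feasible for the subproblem. The first equation of (4.1) holds with weights at $\alpha$ and $\beta$ given by

$$\Delta\mu_\alpha=(1-u_l)\Delta(1-\varepsilon-\varepsilon yV)+\varepsilon ys,\qquad\Delta\mu_\beta=u_l\Delta(1-\varepsilon-\varepsilon yV)-\varepsilon ys.$$

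We have $\varepsilon y\le(V+\varepsilon)/(1+s^2)$. Under (6.1), this gives

$$1-\varepsilon-\varepsilon yV\ge\tfrac34,\qquad\varepsilon y|s|\le\tfrac12V+\varepsilon\Delta\le\tfrac34\underline u\Delta.$$

Both weights are therefore nonnegative, which proves the claim.

The largest violation of $z$ is $y\Delta^2/4$, attained only at the midpoint. So Step 3 accepts $z$ if $y\zeta\le4\lambda$, and otherwise raises the level by one.

We next verify (6.1) inductively along the run. For $\tau=1/3$ it holds because $\varepsilon_1\le1/12$. In general, $y\le1+\zeta/4$, so a rejection forces $\zeta$ to exceed a positive constant depending only on $\lambda$. Thus $\varepsilon_k\le C_\lambda4^{-l}$ whenever the level is $l\ge1$. By the Borel–Cantelli lemma, almost every $\tau$ is irrational and satisfies $\min\{u_l,1-u_l\}\ge2^{-l}$ for all large $l$. For such $\tau$, (6.1) holds at all large levels, and a small $\varepsilon_1$ ensures it at the remaining ones.

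Since $y$ is bounded away from zero, the accepted values of $\zeta$ are bounded and the level tends to infinity. By (6.2),

$$x^k=(0,0,y)^\top+o(1),\qquad y=1+u_l(1-u_l)\zeta+o(1).\tag{6.3}$$

For $\tau=1/3$, we have $u_l(1-u_l)=2/9$ at every level. In cases (i) and (ii), for large $k$, Step 3 rejects when $\zeta\ge4\lambda$ and accepts when $\zeta\le2\lambda$. Each rejection divides $\zeta$ by four.

In case (i), $\zeta\in\lambda2^{\mathbb Z}$, and $\zeta$ doubles at the start of each major iteration. The accepted values therefore eventually alternate between $\lambda$ and $2\lambda$. In case (ii), $\zeta\in\lambda4^{\mathbb Z}$, and $\zeta$ is multiplied by four. The accepted value is therefore eventually $\lambda$. Both statements now follow from (6.3).

In case (iii), starting a new major iteration multiplies $y\zeta$ by $1+o(1)$. A bisection divides $\zeta$ by four and decreases $V$, so it multiplies $y\zeta$ by at most $1/4+o(1)$. Hence every large level $l$ is the level of some $x^k$, and the last such $x^k$ has $y\zeta=4\lambda+o(1)$. By (6.3), these iterates satisfy $y\ge1-o(1)$ and

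$$y(y-1)=4\lambda\,u_l(1-u_l)+o(1).$$

For almost every $\tau$, the orbit $u_{l+1}=2u_l \bmod 1$ is dense in $[0,1]$. Every point of $\Omega$ is then an accumulation point, and Theorem 3.1 excludes all others. □

## 7 Conclusion

Tolerances proportional to the regularization parameter are small enough to make every accumulation point a solution, but they still influence which solutions appear. We have located these solutions for every monotone mapping, and determined them exactly under Assumption 3.2. For the nondegenerate linear programs of Section 5, the selection is governed by the doubling map. If the tolerance ratio is small and $\gamma>1/4$, convergence requires the active indices to be found exactly.

Two restrictions remain. For nonlinear $F$ we have proved only the inclusion in $\Omega$. For index sets of dimension two or more, Theorem 4.5 addresses convergence to $x^*$, and we do not know when convergence to another solution is possible.
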